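\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Av}{Av}
\allowdisplaybreaks
\title{On the Vanishing Correction Limit for Stochastic Equations Governed by an $m$-Accretive Operator: a Stochastic Crandall--Liggett Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

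\begin{document}
\maketitle

\begin{abstract}
Let $M$ be an arbitrary $m$-accretive operator on a separable, uniformly convex and $2$-uniformly smooth Banach space, such as $L^p$ with $2\le p<+\infty$. We attach to $M$ the stochastic differential equation with correction term of Bo\c{t} and Schindler, with a Lipschitz continuous diffusion term. We prove that its trajectory process converges when the correction vanishes, and that the implicit Euler scheme has the same limit. If the norm is twice continuously differentiable away from the origin, as it is in these $L^p$ spaces, the limit is the unique integral solution of $dX+M(X)dt\ni\sigma(t,X)dW$. We assume no coercivity, growth, compactness or semilinear structure, no property of the domain of $M$, and no compatibility between $M$ and the noise. Among the spaces $L^p$, $1\le p<+\infty$, the theorem holds exactly for $p\ge2$. The main step shows that uniform convexity prevents a nonexpansive dynamics from absorbing, on short time scales, noise that acts along its domain.
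\end{abstract}

\section{Introduction}

Let $E$ be a real separable Banach space and $\psi:=\frac12\|\cdot\|^2$. We assume that $E$ is uniformly convex and $2$-uniformly smooth. The second property means that $\psi$ is Fr\'echet differentiable and that the duality map $j:=\psi':E\to E^*$ is $\kappa$-Lipschitz continuous for some $\kappa\ge1$. In particular,
\begin{align}\label{eq:smooth}
\psi(x+y)\le\psi(x)+\la j(x),y\ra+\tfrac\kappa2\|y\|^2\quad\forall x,y\in E.
\end{align}
Examples are Hilbert spaces, the spaces $L^p$ with $2\le p<+\infty$, and their closed subspaces, such as $W^{k,p}$.

We study noisy dynamics attached to the inclusion $0\in M(x)$, where $M:E\rightrightarrows E$ is $m$-accretive. This means that
\[
\la j(x-y),u-v\ra\ge0\quad\forall (x,u),(y,v)\in M
\]
and that $\Id+\mu M$ is onto for all $\mu>0$. In a Hilbert space these are the maximally monotone operators, which cover convex minimization and convex-concave minimax problems. In a Banach space they include $\Id-N$ for every nonexpansive $N:E\to E$, as well as nonlinear diffusion operators on $L^p$.

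By the theorems of Kato \cite{kato} and of Crandall and Liggett \cite{cl}, the system $\dot x+M(x)\ni0$ is well posed without any further assumption on $M$, and its solution is the limit of the implicit Euler scheme. Its stochastic counterpart is
\begin{align}\tag{SDI-M}\label{eq:SDI}
\begin{cases}
dX(t)+M(X(t))dt\ni\sigma(t,X(t))dW(t)\quad\forall t>0,\\
X(0)=x_0\in\cD:=\overline{\dom M}.
\end{cases}
\end{align}
Here $W$ is a cylindrical Brownian motion. The diffusion term $\sigma:\R_+\times E\to\cR(E)$ is measurable, takes values in the $\gamma$-radonifying operators (see Section~\ref{sec:cont}), and satisfies
\begin{align}\label{eq:sigma}
\|\sigma(t,x)-\sigma(t,x')\|_\cR\le c_\sigma\|x-x'\|,\qquad\|\sigma(t,0)\|_\cR\le c_\sigma\qquad\forall t\ge0\ \forall x,x'\in E.
\end{align}

Building on the Newton-like dynamics of Attouch and Svaiter \cite{as}, Bo\c{t} and Schindler \cite{bs} added a correction term to this equation. With a constant parameter $\mu>0$, and in a form suited to set-valued operators, their system reads
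\begin{align}\tag{SDE-M}\label{eq:SDE}
\begin{cases}
d(X_\mu(t)+\mu U_\mu(t))=-U_\mu(t)dt+\sigma(t,X_\mu(t))dW(t),\quad U_\mu(t)\in M(X_\mu(t)),\\
X_\mu(0)+\mu U_\mu(0)=x_0.
\end{cases}
\end{align}
They treat monotone and Lipschitz continuous operators on $\R^n$. Their existence proof, however, only uses the resolvent. Thus \eqref{eq:SDE} is a well-posed regularization of \eqref{eq:SDI} for \emph{every} $m$-accretive operator. We show that the correction can always be removed, which gives a generation theorem for \eqref{eq:SDI} under the same hypothesis on $M$ as in the deterministic theory.

\subsection{Related works}

In finite-dimensional Euclidean spaces, C\'epa \cite{cepa} solved \eqref{eq:SDI} when $\dom M$ has nonempty interior. Garrido, P\'erez-Aros and Staudigl \cite{gps} recently removed this condition by working in the affine hull of the domain.

In Hilbert spaces, the variational theory \cite{kr} needs a Gelfand triple in which the drift is coercive and has controlled growth. We refer to \cite{mss} for a proof by Yosida regularization, to \cite{fhl} for set-valued drifts, and to \cite{br} for a discussion of the limits of this setting. R\u{a}\c{s}canu \cite{rascanu} assumes an inequality $r\|u\|_{B^*}\le\la u,x-y_0\ra+a_1\|x\|^2+a_2$ on the graph of $M$, for a densely embedded Banach space $B$. Gess and T\"olle \cite{gt} use a compactly embedded space in which the drift is weakly dissipative. Maulen-Soto, Fadili and Attouch \cite{mfa} assume that the Yosida approximations stay bounded in mean square along the approximate trajectories.

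For drifts that are accretive with respect to a non-Hilbertian norm, the abstract results for Wiener noise that we know concern linear or semilinear equations; see \cite{nv} for contraction semigroups on $2$-smooth spaces and \cite{dz,marinelli} for accretive perturbations of linear generators. Specific nonlinear equations, notably scalar conservation laws \cite{fn,bvw,ks}, have been treated through their differential structure. To our knowledge, no generation theorem is available for general nonlinear $m$-accretive operators.

The Hilbert space arguments do not carry over. There, $x\mapsto\psi(x-y)-\psi(x-y')$ is affine, so testing the equation against fixed points controls fixed linear functionals of the drift. Bounds of this kind are the basis of \cite{cepa,rascanu}. For other norms the controlled functionals $j(X(t)-y)$ move with the solution, and they are not the ones that appear when two solutions are compared.

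We borrow several ideas. Integral solutions are due to B\'enilan \cite{benilan}, and doubling of variables against a kernel to Kruzhkov and Kuznetsov \cite{kuz}. The anticipating term produced by doubling the time in a stochastic equation was handled for conservation laws in \cite{fn,bvw,ks}; like \cite{ks}, we express it through a derivative with respect to the noise. Our use of uniform convexity is related to Bruck's observation \cite{bruck} that a nonexpansive map is almost affine on a segment whose length it almost preserves.

\subsection{Our contributions}

In Section~\ref{sec:cont} we show that the noise transversal to $\dom M$ has no effect on $X_\mu$, establish a stability estimate, and define integral solutions of \eqref{eq:SDI}.

Section~\ref{sec:disc} contains the new argument. We perturb the implicit Euler scheme by small random homotheties centered at finitely many points of $\dom M$. We then prove that the derivative of an iterate with respect to a recent noise increment is, on average, close \emph{in norm} to the diffusion coefficient (Lemma~\ref{lem:key}). This leads to a comparison estimate which depends on the operator only through finitely many points of its graph (Theorem~\ref{thm:comp}).

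In Section~\ref{sec:main} we prove the main result, Theorem~\ref{thm:main}. For every $m$-accretive $M$, the solution of \eqref{eq:SDE} as $\mu\to0$ and the implicit Euler scheme as its step size tends to $0$ converge to the same continuous process, in mean square and uniformly on bounded intervals. For $C^2$ norms this process is the unique integral solution. We deduce an almost sure ergodic theorem and show that the main result fails in $L^p$ for $p<2$. We do not know whether uniform convexity can be dropped.

\section{Continuous time system: stability and integral solutions}\label{sec:cont}

We work on a filtered probability space $(\Omega,\cF,\{\cF_t\}_{t\ge0},\mathbb P)$ satisfying the usual conditions, with a cylindrical $\{\cF_t\}$-Brownian motion $W=(W^a)_{a\ge1}$ on $\ell^2$. For a random variable $Y$ in a normed space we write $|Y|_r:=(\E\|Y\|^r)^{1/r}$.

Let $(\gamma_a)_{a\ge1}$ be independent standard Gaussian variables and $F\subseteq E$ a closed subspace. The space $\cR(F)$ consists of the sequences $G=(G^a)_{a\ge1}$ in $F$ for which $\sum_a\gamma_aG^a$ converges in mean square, with norm $\|G\|_\cR:=|\sum_a\gamma_aG^a|_2$. For a bounded bilinear form $Q$ we set
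\[
Q[G,G']:=\sum_aQ(G^a,G'^a)=\E\, Q\Big(\sum_a\gamma_aG^a,\sum_a\gamma_aG'^a\Big),\quad\text{so that}\quad|Q[G,G']|\le\|Q\|\|G\|_\cR\|G'\|_\cR.
\]
We denote by $\cL_T(F)$ the progressively measurable $\cR(F)$-valued processes with $\E\int_0^T\|G\|_\cR^2dt<+\infty$, and by $\cS_T$ the continuous adapted $E$-valued processes with $\E\sup_{t\le T}\|X(t)\|^2<+\infty$.

The resolvent $J_\mu:=(\Id+\mu M)^{-1}$ is nonexpansive. The Yosida approximation $M_\mu:=\frac1\mu(\Id-J_\mu)$ is $m$-accretive and $\frac2\mu$-Lipschitz continuous. For $(y,v)\in M$, $z\in E$ and $\eps>0$ we have
\begin{align}\label{eq:yos}
M_\mu(y+\mu v)=v,\qquad\|M_\mu y\|\le\|v\|,\qquad\|(\Id+\eps M_\mu)^{-1}z-J_\eps z\|\le2\mu\|M_\eps z\|.
\end{align}
The last estimate follows by applying the first identity to $(J_\eps z,M_\eps z)$. The second one implies that $J_\mu\to\Id$ as $\mu\to0$, uniformly on compact subsets of $\cD$. As in \cite{bs}, the substitution $Z_\mu=X_\mu+\mu U_\mu$ turns \eqref{eq:SDE} into
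\begin{align}\label{eq:Z}
dZ_\mu=-M_\mu(Z_\mu)dt+\sigma(t,J_\mu Z_\mu)dW,\qquad Z_\mu(0)=x_0,\qquad X_\mu=J_\mu Z_\mu.
\end{align}
The coefficients are Lipschitz continuous, so Proposition~\ref{prop:ito} and Picard iteration give a unique solution in $\cS_T$.

Let $V$ be the closed linear span of $\dom M-\dom M$. The next lemma uses a standard linearization of nonexpansive retractions (compare \cite[Chapter 7]{bl}).

\begin{lem}\label{lem:proj}
The set $\cD$ is convex. There is a unique linear projection $P$ of $E$ onto $V$ such that $\la j(v),x-Px\ra=0$ for all $v\in V$ and $x\in E$. It satisfies $\|P\|\le1$, and $J_\mu(z+w)=J_\mu z$ for all $z\in E$ and $w\in\ker P$.
\end{lem}
\begin{proof}
Let $x$ be the midpoint of $y,y'\in\dom M$. Both $\|J_\mu x-y\|$ and $\|J_\mu x-y'\|$ are at most $\frac12\|y-y'\|+O(\mu)$, so $J_\mu x\to x$ by uniform convexity. Hence $\cD$ is convex. Since $E$ is reflexive, the pointwise weak limit $Q$ of $J_{1/n}$ along a free ultrafilter exists. It is a nonexpansive retraction onto $\cD$.

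Take a dense sequence $(c_k)$ in $\cD$ and weights $\alpha_k>0$ with $\sum_k\alpha_k=1$ and $\sum_k\alpha_k\|c_k\|<+\infty$, and put $c:=\sum_k\alpha_kc_k$. The convex cone $\bigcup_nn(\cD-c)$ contains $c_k-c$ and also $c-c_k=\alpha_k^{-1}\sum_{i\ne k}\alpha_i(c_i-c)$. It is therefore dense in $V$. The maps $x\mapsto n(Q(c+x/n)-c)$ are nonexpansive, take values in $V$, and fix the increasing sets $n(\cD-c)$ pointwise. Their pointwise weak limit $P$ along the ultrafilter is thus a nonexpansive retraction onto $V$.

For $v\in V$ and $\tau\ne0$, comparing $x$ with the fixed point $-v/\tau$ gives $\psi(v+\tau Px)\le\psi(v+\tau x)$. Equality holds at $\tau=0$, so the derivatives there agree: $\la j(v),x-Px\ra=0$. The annihilator of $j(V)$ in $E$ is a linear subspace that meets $V$ only in $0$. Hence $P$ is the linear projection along this subspace, which also proves uniqueness.

Finally, for $w\in\ker P$ put $v:=J_\mu(z+w)-J_\mu z\in V$. Accretivity gives $0\le\la j(v),w-v\ra=-\|v\|^2$.
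\end{proof}

The affine map $\Pi z:=x_0+P(z-x_0)$ satisfies $J_\mu\Pi=J_\mu=\Pi J_\mu$, and hence $PM_\mu=M_\mu\Pi$. It follows that $\Pi Z_\mu$ solves \eqref{eq:Z} with $P\sigma$ in place of $\sigma$. Therefore \emph{$X_\mu$ does not change when $\sigma$ is replaced by $P\sigma$}.

Let $A$ be $m$-accretive, $G\in\cL_T(E)$, $\eps>0$ and $t_k:=k\eps$. We consider the scheme
\begin{align}\label{eq:add-scheme}
x^{k+1}=(\Id+\eps A)^{-1}\Big(x^k+\int_{t_k}^{t_{k+1}}G\,dW\Big),\qquad X(t):=x^{\lfloor t/\eps\rfloor},
\end{align}
and, if $A:E\to E$ is Lipschitz continuous, the equation
\begin{align}\label{eq:add-sde}
dX=-A(X)dt+G\,dW.
\end{align}

\begin{lem}\label{lem:stab}
Let $r\ge2$. Suppose that $X$ and $X'$ both solve \eqref{eq:add-scheme}, or both solve \eqref{eq:add-sde}, with integrands $G$ and $G'$ and $\cF_0$-measurable initial values. Then
\[
\Big|\sup_{s\le t}\|X(s)-X'(s)\|\Big|_r^2\le C_r\Big(|X(0)-X'(0)|_r^2+\int_0^t|G(s)-G'(s)|_r^2ds\Big),
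\]
where $C_r$ depends only on $r$ and $E$.
\end{lem}
\begin{proof}
We may assume that the right-hand side is finite. For the scheme, let $e_k:=x^k-x'^k$ and $d_k:=\int_{t_k}^{t_{k+1}}(G-G')dW$. Since $\|e_{k+1}\|\le\|e_k+d_k\|$, inequality \eqref{eq:smooth} gives
\[
\psi(e_{k+1})\le\psi(e_k)+\la j(e_k),d_k\ra+\tfrac\kappa2\|d_k\|^2.
\]
Put $e^*:=\max_{t_k\le t}\|e_k\|\in L^r$ and $\Sigma^2:=\sum_{t_{k+1}\le t}\|d_k\|^2$. We sum over $k$ and apply the scalar Burkholder--Davis--Gundy inequality with exponent $r/2\ge1$. This yields $|e^*|_r^2\le C(|e_0|_r^2+|e^*|_r|\Sigma|_r+|\Sigma|_r^2)$. Moreover, $|\Sigma|_r^2\le\sum_k|d_k|_r^2\le C\int_0^t|G-G'|_r^2ds$ by Proposition~\ref{prop:ito}, and the claim follows.

For Lipschitz continuous $A$, Gronwall's lemma shows that \eqref{eq:add-scheme} converges pathwise and uniformly to the solution of \eqref{eq:add-sde}. The second case then follows from Fatou's lemma.
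\end{proof}

The lemma applies equally from any deterministic starting time (a grid point, in the case of the scheme). Next we introduce test functions. Set $K:=\kappa+1$.

\begin{defi}\label{def:adm}
Let $F\subseteq E$ be a closed subspace.

(i) A function $\Psi:E\to\R_+$ is \emph{$F$-admissible} if it is convex and even, $\Psi(0)=0$, its Fr\'echet derivative $\Psi'$ is $K$-Lipschitz continuous, and $x\mapsto\Psi'(x)|_F\in F^*$ is continuously differentiable on $E$. For $e\in F$ and $w\in E$, we denote by $\Psi''(x)(e,w)$ the derivative of $\la\Psi'(\cdot),e\ra$ at $x$ in the direction $w$.

(ii) Let $\Psi$ be $F$-admissible, $A$ $m$-accretive, $G\in\cL_T(F)$ and $\nu\ge0$. A process $X\in\cS_T$ has \emph{property $\mathrm I(A,G,\Psi,\nu)$} if for every $(y,v)\in A$, almost surely and for all $0\le s\le t\le T$,
\begin{align}\label{eq:I}
\begin{split}
\Psi(X(t)-y)\le{}&\Psi(X(s)-y)+\int_s^t\la\Psi'(X-y),G\,dW\ra\\
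&+\int_s^t\Big(\tfrac12\Psi''(X-y)[G,G]-\la\Psi'(X-y),v\ra+\nu\|X-y\|\Big)dr.
\end{split}
\end{align}
\end{defi}

The form $\Psi''(x)$ has norm at most $K$ and is symmetric on $F\times F$. We also have $\|\Psi'(x)\|\le K\|x\|$ and $\Psi(x)\le\frac K2\|x\|^2$.

\begin{defi}\label{def:int}
Assume that the norm of $E$ is of class $C^2$ on $E\setminus\{0\}$. An \emph{integral solution} of \eqref{eq:SDI} on $[0,T]$ is a process $X\in\cS_T$ with $X(0)=x_0$ that has property $\mathrm I(M,P\sigma(\cdot,X),\Psi,0)$ for every $E$-admissible $\Psi$ which depends only on the norm.
\end{defi}

\begin{rmk}\label{rmk:psi0}\rm
The assumption holds in Hilbert spaces and in closed subspaces of $L^p$, $2\le p<+\infty$. One function allowed in Definition~\ref{def:int} is $\Psi_0:=\psi+1-\sqrt{1+2\psi}$, which vanishes only at $0$. Indeed,
\[
\Psi_0''(x)=\big(1-(1+\|x\|^2)^{-1/2}\big)\psi''(x)+(1+\|x\|^2)^{-3/2}j(x)\otimes j(x)
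\]
is nonnegative, is bounded by $K$, and extends continuously to $x=0$.

For every function allowed in Definition~\ref{def:int}, $\Psi'(x)$ is a nonnegative multiple of $j(x)$. By It\^o's formula and Lemma~\ref{lem:proj}, a process $X=x_0-\int Udt+\int\sigma(\cdot,X)dW$ in $\cS_T$, with $U\in M(X)$ pathwise integrable, is therefore an integral solution. Solutions of this stronger kind need not exist, as reflected Brownian motion shows.
\end{rmk}

\section{Discrete time considerations}\label{sec:disc}

Fix $T>0$. We call $H$ an \emph{elementary integrand} with nodes $y_1,\dots,y_m\in\dom M$ if, for some $d\ge1$,
\[
H^a(t)=\sum_{i=1}^mg^{ia}(t)y_i\quad\text{with}\quad\sum_{i=1}^mg^{ia}(t)=0\quad\text{for }a\le d,\qquad H^a=0\quad\text{for }a>d.
\]
Here the process $g:\R_+\times\Omega\to\R^{m\times d}$ is bounded and Lipschitz continuous in $t$, both uniformly on $\Omega$, and $g(t)$ is $\cF_{(t-\delta)_+}$-measurable for some fixed $\delta\in(0,1]$.

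Elementary integrands are dense in $\cL_T(V)$. To see this, first keep finitely many coordinates. Then approximate by a progressively measurable process that takes finitely many values, with coordinates in the linear span of $\dom M-\dom M$. Finally, extend by zero outside $[0,T]$ and average over $[t-2\delta,t-\delta]$. Any point of $\dom M$ can be added as the node $y_1$, with zero coefficients.

Throughout this section we fix an elementary integrand $H$, together with its nodes and coefficients, and a number $R>0$. We let $A$ be \emph{any} $m$-accretive operator such that
\begin{align}\label{eq:class}
\text{for each }i\text{ there exists }v_i\in A(y_i)\text{ with }\|v_i\|\le R.
\end{align}
We take $\eta\in(0,1]$ and a step size $\eps>0$, and set
\[
n:=\lceil\eps^{-2/3}\rceil,\qquad h:=n\eps,\qquad N:=\lfloor(T+1)/\eps\rfloor.
\]
Thus $h\to0$ and $\eps/h^2\to0$ as $\eps\to0$. We assume that $\eps$ is so small that $4h\le\delta$.

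The letter $C$ denotes constants depending only on $E,T,H,R$. The symbol $o(1)$ denotes bounds depending only on these data and on $\eta,\eps$, which tend to $0$ as $\eps\to0$ with $\eta$ fixed. \emph{Neither depends on $A$.}

\subsection{An implicit scheme with random homotheties}

On an extension of the probability space, let $B$ be an $m$-dimensional Brownian motion independent of $\cF$. Put
\[
\xi_k:=(W^a(t_{k+1})-W^a(t_k))_{a\le d},\qquad\zeta_k:=B(t_{k+1})-B(t_k),\qquad\beta_k:=g(t_k)\xi_k+\eta\zeta_k,\qquad H_k:=H(t_k).
\]
Starting from $Y_0:=y_1$, we define
\begin{align}\label{eq:ref}
\begin{cases}
\displaystyle\widehat Y_{k+1}:=Y_k+\sum_{i=1}^m\beta_k^i(y_i-Y_k)=Y_k+H_k\xi_k+\eta\sum_{i=1}^m\zeta_k^i(y_i-Y_k),\\
Y_{k+1}:=(\Id+\eps A)^{-1}\widehat Y_{k+1}.
\end{cases}
\end{align}
Then $u_k:=(\widehat Y_k-Y_k)/\eps\in A(Y_k)$ for $k\ge1$.

This is a scheme of the form \eqref{eq:add-scheme} driven by $(W,B)$. The noiseless iterates started at $y_1$ stay within distance $Rt_k$ of $y_1$. Lemma~\ref{lem:stab} and Gronwall's lemma therefore give
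\begin{align}\label{eq:mom}
\E\max_{k\le N}\|Y_k\|^4\le C,\qquad\E\|Y_k-y_1\|^2\le Ct_k,\qquad\E\max_{k\le N}\|Y_k-x^k\|^2\le C(\eta^2+\eps^2),
\end{align}
where $(x^k)$ solves \eqref{eq:add-scheme} with $G=H$ and $x^0=y_1$.

Let $0\le l<k\le N$ with $k-l\le3n$. The iterate $Y_k$ is a deterministic function of $Y_l,\beta_l,\dots,\beta_{k-1}$. Changing $\beta_l^i$ by $\tau$ moves $\widehat Y_{l+1}$ by $\tau(y_i-Y_l)$. Each later step $q$ multiplies distances by at most $|1-\sum_i\beta_q^i|=|1-\eta\sum_i\zeta_q^i|$. Hence $Y_k$ is Lipschitz continuous in $\beta_l$. Conditionally on $\cF$ and $(\zeta_q)_{q\ne l}$, the vector $\beta_l$ has a density. By Proposition~\ref{prop:geom}(ii), $Y_k$ is almost surely differentiable in $\beta_l$, and its partial derivatives satisfy
\begin{align}\label{eq:lip}
\|\nabla_l^iY_k\|\le\Lambda_{l,k}\|y_i-Y_l\|,\qquad\nabla_l^i:=\frac{\partial}{\partial\beta_l^i},\qquad\Lambda_{l,k}:=\prod_{l<q<k}\Big|1-\eta\sum_{i'}\zeta_q^{i'}\Big|.
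\end{align}
The factor $\Lambda_{l,k}$ is independent of $Y_l$, with $\E\Lambda_{l,k}^2\le1+Ch$ and $\E\Lambda_{l,k}^4\le C$.

Since $t_k-t_l\le\delta$, the matrices $g(t_l),\dots,g(t_k)$ are $\cF_{t_l}$-measurable. They are thus held fixed when we differentiate with respect to the increments at step $l$, and we obtain
\[
\frac{\partial Y_k}{\partial\zeta_l^i}=\eta\nabla_l^iY_k,\qquad\partial_l^aY_k:=\frac{\partial Y_k}{\partial\xi_l^a}=\sum_ig^{ia}(t_l)\nabla_l^iY_k.
\]
We regard $\partial_lY_k=(\partial_l^aY_k)_{a\le d}$ as an element of $\cR(E)$. We will repeatedly use Gaussian integration by parts: $\E[f(\vartheta)\vartheta^a]=\tau\,\E[\partial_af(\vartheta)]$ for $\vartheta\sim\mathcal N(0,\tau I)$ and Lipschitz continuous $f$, applied conditionally on the variables independent of $\vartheta$.

For an array $f=(f_{l,k})$ of random variables, set
\[
\Av f:=\frac\eps n\sum_{k=1}^N\ \sum_{l=(k-3n)_+}^{k-1}\E f_{l,k}.
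\]
This is integration against a measure of mass at most $3(T+1)$. The following lemma says that the scheme transmits recent noise essentially unchanged, however singular $A$ may be.

\begin{lem}\label{lem:key}
We have $\Av\|\partial_lY_k-H_k\|_\cR^2=o(1)$.
\end{lem}
\begin{proof}
The columns of $g$ sum to zero, so $H_l^a=\sum_ig^{ia}(t_l)(y_i-Y_k)$. Moreover, $\|H_k-H_l\|_\cR\le Ch$. It is therefore enough to prove, for each fixed $i$, that
\begin{align}\label{eq:goal}
\Av\|D_{l,k}-p_k\|^2=o(1),\qquad\text{where }D_{l,k}:=\nabla_l^iY_k,\quad p_k:=y_i-Y_k.
\end{align}

\emph{Step 1: a bound on the variation.} Let $a_k:=\psi(p_k)$ and write $a_{k+1}-a_k=\chi_k+b_k$, where
\[
\chi_k:=\la j(Y_k-y_i),\widehat Y_{k+1}-Y_k\ra
\]
is a martingale difference. Convexity of $\psi$, accretivity and \eqref{eq:class} give
\[
\psi(\widehat Y_{k+1}-y_i)\ge a_{k+1}+\eps\la j(Y_{k+1}-y_i),u_{k+1}\ra\ge a_{k+1}-\eps R\|p_{k+1}\|.
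\]
Together with \eqref{eq:smooth}, this shows that $b_k\le\bar b_k:=\frac\kappa2\|\widehat Y_{k+1}-Y_k\|^2+\eps R\|p_{k+1}\|$. Since $|b_k|\le2\bar b_k-b_k$ and $a_N\ge0$,
\[
\sum_{k<N}|b_k|\le2\sum_{k<N}\bar b_k+a_0+\sum_{k<N}\chi_k.
\]
By \eqref{eq:mom} we have $|\bar b_k|_2\le C\eps$ and $\E\chi_k^2\le C\eps$. Consequently,
\begin{align}\label{eq:bv}
\Big|\sum_{k<N}|b_k|\Big|_2\le C.
\end{align}

\emph{Step 2: a covariance computed in two ways.} Let $k_0:=(k-3n)_+$ and $\omega_k:=B^i(t_k)-B^i(t_{k_0})$. In this step, sums over $l$ range over $k_0\le l<k$ unless indicated otherwise. Integration by parts in each $\zeta_l^i$ gives
\[
\E[a_k\omega_k]=-\eta\eps\sum_l\E\la j(p_k),D_{l,k}\ra.
\]
On the other hand, $\E[a_{k_0}\omega_k]=0$, and $\E[\chi_l\zeta_q^i]=0$ for $q\ne l$. Also,
\[
\E[\chi_l\zeta_l^i]=\eta\eps\,\E\la j(Y_l-y_i),y_i-Y_l\ra=-2\eta\eps\,\E a_l.
\]
Inserting $a_k=a_{k_0}+\sum_l(\chi_l+b_l)$, we arrive at
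\[
\eta\eps\sum_l\E\big[2a_l-\la j(p_k),D_{l,k}\ra\big]=\E\Big[\omega_k\sum_lb_l\Big].
\]
We sum over $k$ and divide by $\eta n$. Each $b_l$ occurs at most $3n$ times, so \eqref{eq:bv} yields
\begin{align}\label{eq:cov}
\Av\big[2a_l-\la j(p_k),D_{l,k}\ra\big]\le\frac3\eta\,\E\Big[\max_{k\le N}|\omega_k|\sum_{0\le l<N}|b_l|\Big]\le\frac C\eta\Big|\max_{k\le N}|\omega_k|\Big|_2=o(1).
\end{align}
In the last step we used that the modulus of continuity of $B^i$ on $[0,T+1]$ tends to $0$ in $L^2$.

\emph{Step 3: uniform convexity.} Consider the Bregman distance
\begin{align*}
0\le\Gamma_{l,k}&:=\psi(D_{l,k})-\psi(p_k)-\la j(p_k),D_{l,k}-p_k\ra\\
&\phantom{:}=\big(\psi(D_{l,k})-a_l\big)+(a_k-a_l)+\big(2a_l-\la j(p_k),D_{l,k}\ra\big).
\end{align*}
By \eqref{eq:lip}, the first bracket has expectation at most $Ch$. For each fixed lag $k-l\le3n$, the sum over $k$ of $\E(a_k-a_l)$ telescopes and is at most $Cn$. Hence $\Av(a_k-a_l)\le Ch$. With \eqref{eq:cov} we conclude that $\Av\Gamma=o(1)$.

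The fourth moments of $D_{l,k}$ and $p_k$ are at most $C$. Proposition~\ref{prop:geom}(i) therefore gives, for all $\theta,\varrho>0$,
\[
\Av\|D_{l,k}-p_k\|^2\le C\theta^2+\frac{4\varrho^2}{c(\theta,\varrho)}\Av\Gamma+\frac C{\varrho^2}.
\]
Choosing first $\theta$ small and $\varrho$ large, and then $\eps$ small, proves \eqref{eq:goal}.
\end{proof}

\subsection{Comparison with continuous time processes}

We compare a process at time $s$ with the scheme at slightly \emph{later} times. Then only the scheme has to be differentiated with respect to the noise. Define
\[
\rho(\tau):=h^{-2}(h-|\tau-2h|)_+,\qquad w_k(s):=\eps\rho(t_k-s).
\]
We have $w_k(s)>0$ only if $h<t_k-s<3h$. Moreover, $w_k\le1/n$ and $\int_\R w_k(s)ds=\eps$. Since $h$ is a multiple of $\eps$, also $\sum_kw_k(s)=1$ for all $s\ge0$.

\begin{thm}\label{thm:comp}
Let $F$ be a closed subspace containing the nodes and let $\Psi$ be $F$-admissible. Suppose that $X$ has property $\mathrm I(A,G,\Psi,\nu)$, that $X(0)=x_0$, and that $\E\sup_{t\le T}\|X(t)\|^2+\E\int_0^T\|G\|_\cR^2dt\le R$. Then
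\[
\sup_{s\le T}\sum_kw_k(s)\,\E\Psi(X(s)-Y_k)\le K\|x_0-y_1\|^2+K\,\E\int_0^T\|G-H\|_\cR^2dt+C(\eta^2+\nu)+o(1).
\]
In particular, $C$ and $o(1)$ do not depend on $A$, $X$ or $\Psi$.
\end{thm}
\begin{proof}
Put $\Delta_k(s):=X(s)-Y_k$, $\varphi_k(s):=\E\Psi(\Delta_k(s))$ and $l(s):=\lfloor s/\eps\rfloor$. The functions $\varphi_k$ are continuous and bounded by $C$. In Steps 1--3 we consider times $s\in[0,T]$ with $h<t_k-s<3h$. For these, $0<k-l(s)\le3n$.

\emph{Step 1: the time variable of $X$.} We claim that, in the sense of distributions,
\begin{align}\label{eq:s1}
\varphi_k'(s)\le\E\Big[-\la\Psi'(\Delta_k),u_k\ra+\tfrac12\Psi''(\Delta_k)[G,G]-\Psi''(\Delta_k)[G,\partial_{l(s)}Y_k]\Big]+C\nu.
\end{align}
By continuity of $\varphi_k$, it suffices to prove the integrated inequality on compact subintervals of a cell $[t_l,t_{l+1})$. On this cell, let $\mathcal G_s$ be generated by $\cF_s$, $B$ and $\xi_l,\xi_{l+1},\dots$, and set
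\[
\alpha^a(s):=\frac{W^a(t_{l+1})-W^a(s)}{t_{l+1}-s}\quad\text{for }a\le d,\qquad\alpha^a:=0\quad\text{for }a>d.
\]
By the Brownian bridge decomposition \cite[Chapter VI]{protter}, $d\widetilde W:=dW-\alpha\,ds$ defines a cylindrical $\{\mathcal G_s\}$-Brownian motion. The stochastic integral in \eqref{eq:I} may thus be written with $G\,d\widetilde W+G\alpha\,ds$ in place of $G\,dW$.

In this form, \eqref{eq:I} extends to finitely valued $\mathcal G_{t_l}$-measurable pairs $(y,v)\in A$. The pair $(Y_k,u_k)$ is $\mathcal G_{t_l}$-measurable and the graph of $A$ is separable, so $(Y_k,u_k)$ is a pointwise limit of such pairs. Every term converges in probability. Hence \eqref{eq:I} holds for $(Y_k,u_k)$.

We now take expectations. The integral against $\widetilde W$ has mean zero, because $\E(\int\|\Delta_k\|^2\|G\|_\cR^2ds)^{1/2}<+\infty$. The increment $W(t_{l+1})-W(s)$ is independent of $\cF_s$, $B$ and $\xi_{l+1},\xi_{l+2},\dots$, and it enters $Y_k$ only through $\xi_l$. Integration by parts in this increment gives
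\[
\E\la\Psi'(\Delta_k(s)),G(s)\alpha(s)\ra=-\E\Psi''(\Delta_k(s))[G(s),\partial_lY_k].
\]
This proves \eqref{eq:s1}.

\emph{Step 2: the time variable of the scheme.} Since $X(s)-\widehat Y_k=\Delta_k(s)-\eps u_k$, convexity gives
\[
-\eps\la\Psi'(\Delta_k(s)),u_k\ra\le\Psi(X(s)-\widehat Y_k)-\Psi(\Delta_k(s)).
\]
As $s\le t_{k-1}$, the increments $\xi_{k-1}$ and $\zeta_{k-1}$ are independent of $(\Delta_{k-1}(s),Y_{k-1},H_{k-1})$. The term of \eqref{eq:ref} containing $\zeta_{k-1}$ is centered and $\Psi'$ is Lipschitz continuous, so this term adds at most $C\eta^2\eps$ to $\E\Psi(X(s)-\widehat Y_k)$. We apply It\^o's formula to the term containing $\xi_{k-1}$ and obtain
\begin{align}\label{eq:s2}
-\E\la\Psi'(\Delta_k(s)),u_k\ra\le\frac{\varphi_{k-1}(s)-\varphi_k(s)}\eps+I_{k-1}(s)+C\eta^2,
\end{align}
where
\[
I_k(s):=\frac1{2\eps}\int_0^\eps\E\Psi''(\Delta_k(s)-z_{k,\tau})[H_k,H_k]\,d\tau,\qquad z_{k,\tau}:=H_k(W(t_k+\tau)-W(t_k)).
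\]
Note that $|I_k|\le C$.

\emph{Step 3: removing the shift $z_{k,\tau}$.} We have no uniform modulus of continuity for $\Psi''$, so we integrate by parts once more. For $k-n\le l<k$, both $X(s)$ and $H_k$ are $\cF_{t_l}$-measurable. Hence, for $z=0$ and for $z=z_{k,\tau}$,
\[
\frac1n\sum_{l=k-n}^{k-1}\E\Psi''(\Delta_k(s)-z)[H_k,\partial_lY_k]=-\frac1h\,\E\big\la\Psi'(\Delta_k(s)-z),H_k(W(t_k)-W(t_k-h))\big\ra.
\]
The two values of the right-hand side differ by at most $C\sqrt{\eps/h}$. Replacing $\partial_lY_k$ by $H_k$ on the left, we find
\begin{align}\label{eq:s3}
I_k(s)\le\tfrac12\E\Psi''(\Delta_k(s))[H_k,H_k]+\frac Cn\sum_{l=k-n}^{k-1}\E\|\partial_lY_k-H_k\|_\cR+C\sqrt{\eps/h}.
\end{align}

\emph{Step 4: summation.} Let $\Phi:=\sum_kw_k\varphi_k$. We insert \eqref{eq:s2} into \eqref{eq:s1}, multiply by $w_k$, and sum over $k$. After a shift of the index, the terms in the bound for $\Phi'$ that contain the functions $\varphi_k$ are
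\[
\sum_k\Big(w_k'+\frac{w_{k+1}-w_k}\eps\Big)\varphi_k.
\]
The function $\rho$ is piecewise affine with three break points. For almost every $s$, at most three of these coefficients are therefore nonzero, and each is at most $2\eps/h^2$ in absolute value. The sum is thus at most $C\eps/h^2$. Similarly, $\sum_kw_kI_{k-1}\le\sum_kw_kI_k+C/n$.

After using \eqref{eq:s3}, all second derivatives are evaluated at the same point $\Delta_k(s)$. They combine to
\begin{align*}
&\tfrac12\Psi''[G,G]-\Psi''[G,\partial_{l(s)}Y_k]+\tfrac12\Psi''[H_k,H_k]\\
&\qquad=\tfrac12\Psi''[G-H_k,G-H_k]+\Psi''[G,H_k-\partial_{l(s)}Y_k]\\
&\qquad\le K\|G(s)-H(s)\|_\cR^2+Ch^2+K\|G(s)\|_\cR\|\partial_{l(s)}Y_k-H_k\|_\cR.
\end{align*}
We integrate in time. By the Cauchy--Schwarz inequality and the properties of the weights, the last term above and the sum in \eqref{eq:s3} each contribute at most $C(\Av\|\partial_lY_k-H_k\|_\cR^2)^{1/2}$. This is $o(1)$ by Lemma~\ref{lem:key}. Finally, $\Phi(0)\le K\|x_0-y_1\|^2+Ch$ by \eqref{eq:mom}, and the claim follows.
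\end{proof}

\section{Continuous time system: the vanishing correction limit}\label{sec:main}

The implicit Euler scheme for \eqref{eq:SDI} is the proximal point method with noise,
\begin{align}\tag{Stochastic PP}\label{eq:PP}
x^0:=x_0,\qquad x^{k+1}:=J_\eps\Big(x^k+\int_{t_k}^{t_{k+1}}\sigma(t,x^k)dW(t)\Big),\qquad X^\eps(t):=x^{\lfloor t/\eps\rfloor}.
\end{align}
We can now prove the main result.

\begin{thm}\label{thm:main}
Let $E$ be separable, uniformly convex and $2$-uniformly smooth. Let $M$ be $m$-accretive, $x_0\in\overline{\dom M}$, and let $\sigma$ satisfy \eqref{eq:sigma}. Then there is a continuous adapted process $X$ with values in $\overline{\dom M}$ such that, for every $T>0$:
\begin{enumerate}[(i)]
\item the solution of \eqref{eq:SDE} satisfies $\lim_{\mu\to0}\E\sup_{t\le T}\|X_\mu(t)-X(t)\|^2=0$;
\item the scheme \eqref{eq:PP} satisfies $\lim_{\eps\to0}\E\sup_{t\le T}\|X^\eps(t)-X(t)\|^2=0$;
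\item if the norm is of class $C^2$ on $E\setminus\{0\}$, then $X$ is the unique integral solution of \eqref{eq:SDI} on $[0,T]$.
\end{enumerate}
\end{thm}
\begin{proof}
It suffices to work on a fixed interval $[0,T]$. By Lemma~\ref{lem:proj} and the observation following it, we may assume that $\sigma=P\sigma$.

For $G\in\cL_T(V)$, let $Z_\mu[G]$ solve \eqref{eq:add-sde} with $A=M_\mu$, and let $X^\eps[G]$ solve \eqref{eq:add-scheme} with $A=M$, both started at $x_0$. In Steps 1--3 we prove that both converge, in the norm $(\E\sup_{t\le T}\|\cdot\|^2)^{1/2}$, to one $\cD$-valued process $X[G]\in\cS_T$.

By Lemma~\ref{lem:stab}, these approximations are Lipschitz continuous in $(x_0,G)$, uniformly in $\mu$ and $\eps$. In Steps 1--3 we may therefore assume that $G=H$ is elementary and $x_0=y_1$, and we omit $[G]$ from the notation. By \eqref{eq:yos} and Lemma~\ref{lem:stab}, $\sup_{t\le T}\|Z_\mu(t)\|$ and $\sup_{t\le T}\|X^\eps(t)\|$ are bounded in $L^4$. A single $R$ thus serves in Section~\ref{sec:disc} for $M$ and for all $M_\mu$.

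\emph{Step 1: convergence at fixed times.} Let $F$ be the linear span of the nodes. Let $\pi$ be a smooth even probability density on $F$, supported in the ball of radius $\tau$, and set
\[
\Psi(x):=\int_F\big(\psi(x+f)-\psi(f)\big)\pi(f)df.
\]
For $e\in F$, the function $\la\Psi'(x),e\ra=-\int_F\psi(x+f)\partial_e\pi(f)df$ is continuously differentiable in $x\in E$. Hence $\Psi$ is $F$-admissible, and $\|\Psi'(x)-j(x)\|\le\kappa\tau$ for all $x$. Since $M_\mu$ is accretive and $\frac2\mu$-Lipschitz continuous, It\^o's formula shows that $Z_\mu$ has property $\mathrm I(M_\mu,H,\Psi,2\kappa\tau/\mu)$.

Denote by $Y_k^\mu$ and $Y_k$ the scheme \eqref{eq:ref} for $A=M_\mu$ and $A=M$, respectively. We apply Theorem~\ref{thm:comp} and let $\tau\to0$. Fatou's lemma gives, uniformly in $\mu$,
\[
\sup_{s\le T}\sum_kw_k(s)\E\|Z_\mu(s)-Y_k^\mu\|^2\le C\eta^2+o(1).
\]
For fixed $\eps$ and $\eta$, we have $Y_k^\mu\to Y_k$ as $\mu\to0$, pointwise by \eqref{eq:yos} and in $L^2$ by \eqref{eq:mom}. Therefore
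\begin{align}\label{eq:cauchy}
\limsup_{\mu\to0}\ \sup_{s\le T}\sum_kw_k(s)\E\|Z_\mu(s)-Y_k\|^2\le C\eta^2+o(1).
\end{align}
The right-hand side becomes arbitrarily small when we choose first $\eta$ and then $\eps$. The weights sum to $1$ and $Y_k$ does not depend on $\mu$. Hence $Z_\mu(s)$ is Cauchy in $L^2$ for every $s$. Its limit $X(s)$ lies in $\cD$ almost surely, because $Y_k\in\dom M$.

\emph{Step 2: uniform convergence.} Let $S_\mu$ and $S$ be the deterministic semigroups of Theorem~\ref{thm:det}, and let $0=s_0<\dots<s_q=T$ be a partition of mesh at most $\theta$. Lemma~\ref{lem:stab} with $r=4$ gives
\begin{align}\label{eq:freeze}
\E\max_{i<q}\ \sup_{s_i\le t\le s_{i+1}}\|Z_\mu(t)-S_\mu(t-s_i)Z_\mu(s_i)\|^4\le C\sum_{i<q}(s_{i+1}-s_i)^2\le C\theta.
\end{align}
By Step 1 and Theorem~\ref{thm:det}(i), $S_\mu(t-s_i)Z_\mu(s_i)\to S(t-s_i)X(s_i)$ in probability, uniformly in $t\in[s_i,s_{i+1}]$. As $\theta$ is arbitrary, $Z_\mu$ is Cauchy in probability in $C([0,T];E)$. By the $L^4$ bound, it converges in $\cS_T$ to a continuous version of $X$. By Fatou's lemma, \eqref{eq:freeze} also holds with $X$ and $S$ in place of $Z_\mu$ and $S_\mu$.

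\emph{Step 3: the implicit scheme.} We combine \eqref{eq:cauchy} with the last estimate in \eqref{eq:mom}. Since $x^k$ does not depend on $\eta$, we obtain
\[
\lim_{\eps\to0}\ \sup_{s\le T}\sum_kw_k(s)\E\|X(s)-x^k\|^2=0.
\]
We integrate over $s$, using that $\int_0^Tw_k\,ds=\eps$ for $3h\le t_k\le T$ and that $X$ is continuous in mean square. The indices with $t_k<3h$ contribute at most $Ch$ to the integral below, so $\E\int_0^T\|X^\eps-X\|^2dt\to0$.

Every sequence $\eps\to0$ thus has a subsequence along which $X^\eps(t)\to X(t)$ in $L^2$ for $t=0$ and for almost every $t$. We choose $s_0,\dots,s_{q-1}$ among these times and repeat Step 2, with $J_\eps^{\lfloor t/\eps\rfloor-\lfloor s_i/\eps\rfloor}$ in place of $S_\mu(t-s_i)$. This gives $\E\sup_{t\le T}\|X^\eps(t)-X(t)\|^2\to0$ along the subsequence, and hence for the whole family.

\emph{Step 4: proof of (i) and (ii).} Lemma~\ref{lem:stab} passes to the limit:
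\[
\E\sup_{s\le t}\|X[G](s)-X[G'](s)\|^2\le C_2\,\E\int_0^t\|G-G'\|_\cR^2ds.
\]
By \eqref{eq:sigma}, a power of the map $X\mapsto X[\sigma(\cdot,X)]$ is a strict contraction of $\cS_T$. Let $X$ be its unique fixed point and $G:=\sigma(\cdot,X)$. For the solution of \eqref{eq:Z}, Lemma~\ref{lem:stab} gives
\[
\E\sup_{s\le t}\|Z_\mu-X\|^2\le2\,\E\sup_{s\le T}\|Z_\mu[G]-X\|^2+2C_2c_\sigma^2\,\E\int_0^t\|X_\mu-X\|^2ds.
\]
Moreover, $\|X_\mu-X\|\le\|Z_\mu-X\|+\|J_\mu X-X\|$. The paths of $X$ are compact subsets of $\cD$, and $\|J_\mu x-x\|\le2\|x-y\|+\mu\|v\|$ for $(y,v)\in M$. Dominated convergence yields $\E\sup_{s\le T}\|J_\mu X-X\|^2\to0$, and Gronwall's lemma proves (i). In the same way, (ii) follows from
\[
\E\sup_{s\le t}\|X^\eps-X\|^2\le2\,\E\sup_{s\le T}\|X^\eps[G]-X\|^2+2C_2c_\sigma^2\,\E\int_0^t\|X^\eps-X\|^2ds.
\]

\emph{Step 5: proof of (iii).} Let $G\in\cL_T(V)$ be arbitrary, let $\Psi$ be as in Definition~\ref{def:int}, and let $(y,v)\in M$. Recall that $M_\mu(y+\mu v)=v$ and that $\Psi'$ is a nonnegative multiple of $j$. By It\^o's formula, $Z_\mu[G]$ satisfies \eqref{eq:I} for the pair $(y+\mu v,v)$ with $\nu=0$. Since $\Psi''$ is bounded and continuous, all terms converge in probability as $\mu\to0$. Thus $X[G]$ has property $\mathrm I(M,G,\Psi,0)$. In particular, the process $X$ of Step 4 is an integral solution.

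Conversely, let $X'$ be an integral solution and $G:=\sigma(\cdot,X')$. Both $X'$ and $X[G]$ have property $\mathrm I(M,G,\Psi_0,0)$. We apply Theorem~\ref{thm:comp} to each of them, with $F=E$ and the same scheme $(Y_k)$. As $\Psi_0$ is convex and even,
\[
\Psi_0\big(\tfrac12(X'-X[G])\big)\le\tfrac12\Psi_0(X'-Y_k)+\tfrac12\Psi_0(X[G]-Y_k).
\]
Letting $\eps\to0$ and then $\eta\to0$, we obtain for all $s\le T$
\[
\E\Psi_0\big(\tfrac12(X'(s)-X[G](s))\big)\le K\|x_0-y_1\|^2+K\,\E\int_0^T\|G-H\|_\cR^2dt.
\]
The right-hand side is arbitrarily small for suitable $H$ and $y_1$. Hence $X'=X[\sigma(\cdot,X')]$, and $X'=X$ by uniqueness of the fixed point.
\end{proof}

Without the correction term, trajectories need not converge as $t\to+\infty$, even for a rotation in the plane without noise. Under the square-integrability condition used in \cite{bs}, their averages still do.

\begin{thm}\label{thm:erg}
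In the setting of Theorem~\ref{thm:main}, assume that $M$ has a zero and that $\sigma_\infty(t):=\sup_x\|\sigma(t,x)\|_\cR$ is square-integrable on $\R_+$. Then, almost surely, $\frac1t\int_0^tX(s)ds$ converges weakly to a zero of $M$ as $t\to+\infty$.
\end{thm}
\begin{proof}
Let $\Theta(s):=\sup_{t\ge s}\|X(t)-S(t-s)X(s)\|$. As before, we may assume that $\sigma=P\sigma$. The constant in Lemma~\ref{lem:stab} does not depend on the length of the interval. Applying the lemma to $Z_\mu$ and letting $\mu\to0$ gives $\E\Theta(s)^2\le C_2\int_s^{+\infty}\sigma_\infty^2dt$. Hence $\inf_{s\in\mathbb N}\Theta(s)=0$ almost surely.

By nonexpansiveness, $\Theta(s')\le2\Theta(s)$ for $s'\ge s$. Thus $\Theta(s)\to0$ almost surely, and Theorem~\ref{thm:det}(ii) applies to almost every path.
\end{proof}

\begin{rmk}\rm
Theorem~\ref{thm:main} applies in particular to the $m$-accretive realizations in $L^p$, $2\le p<+\infty$, of completely accretive operators \cite{bc}. These include the $q$-Laplacian and the total variation flow on $\R^n$. Neither the initial value nor the noise has to be square-integrable in space or to have any spatial regularity, and $\sigma$ has to be Lipschitz continuous only for the $L^p$ norm.
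\end{rmk}

\begin{rmk}\rm
Unlike its deterministic counterpart, the theorem needs a geometric assumption. The known example of the translation group (see \cite{nw}) shows that it fails in $L^p(\R/\mathbb Z)$ for $1\le p<2$.

Let $M$ be differentiation, $x_0=0$, and let the noise be $e\,dW^1$ with $e\in L^p\setminus L^2$. Denote by $f_n$ the Fej\'er kernels. At each point of the circle, $f_n*X_\mu(1)$ is a centered Gaussian variable. Its variance tends to $\|f_n*e\|_{L^2}^2$ as $\mu\to0$, because only finitely many Fourier modes are involved. Since convolution with $f_n$ is a contraction of $L^1$,
\[
\liminf_{\mu\to0}\E\|X_\mu(1)\|_{L^p}\ge\sqrt{2/\pi}\,\sup_n\|f_n*e\|_{L^2}=+\infty.
\]
\end{rmk}

\appendix
\section{Appendix}

We collect the known results used above. The first concerns stochastic integration in $2$-uniformly smooth spaces; see \cite{nvw}.

\begin{prop}\label{prop:ito}
For $G\in\cL_T(F)$, the process $\int_0^\cdot G\,dW$ is a continuous $F$-valued martingale, and for $r\ge2$
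\[
\Big|\sup_{s\le t}\Big\|\int_0^sG\,dW\Big\|\Big|_r^2\le C(r,E)\int_0^t|G(s)|_r^2ds.
\]
If $dX=f\,dt+G\,dW$, with $f$ progressively measurable and pathwise integrable in $E$, and $\Psi$ is $F$-admissible, then
\[
d\Psi(X)=\la\Psi'(X),f\ra dt+\la\Psi'(X),G\,dW\ra+\tfrac12\Psi''(X)[G,G]dt.
\]
\end{prop}

Second derivatives along $F$ suffice for this form of It\^o's formula. For finite-dimensional $F$, the usual proof expands $\Psi$ to first order in the increments of $\int f\,dt$ and to second order in those of $\int G\,dW$, which lie in $F$. The general case follows by approximating $G$, because $\Psi''$ is bounded and continuous.

The next two facts enter the analysis of the scheme \eqref{eq:ref}.

\begin{prop}\label{prop:geom}
Let $E$ be uniformly convex and smooth.
\begin{enumerate}[(i)]
\item (\cite{xu}) For all $\theta,\varrho>0$ there is $c(\theta,\varrho)>0$ such that $\psi(x)-\psi(y)-\la j(y),x-y\ra\ge c(\theta,\varrho)$ whenever $\|x\|,\|y\|\le\varrho$ and $\|x-y\|\ge\theta$.
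\item (\cite[Chapters 5 and 6]{bl}) Every Lipschitz continuous map from $\R^m$ to $E$ is differentiable almost everywhere.
\end{enumerate}
\end{prop}

Finally, we recall the deterministic theory.

\begin{thm}\label{thm:det}
Let $E$ and $M$ be as in Theorem~\ref{thm:main}, and let $S_\mu$ be the nonexpansive semigroup of $\dot z=-M_\mu z$ on $E$.
\begin{enumerate}[(i)]
\item (\cite{kato,cl}; see also \cite[Chapter 4]{barbu}) There is a strongly continuous semigroup $S$ of nonexpansive maps on $\cD$ whose common fixed points are the zeros of $M$. For $x\in\cD$, both $S_\mu(t)x$ and $J_\eps^{\lfloor t/\eps\rfloor}x$ converge to $S(t)x$ as $\mu,\eps\to0$, uniformly on bounded intervals.
\item (\cite{mk}) Suppose that $M$ has a zero and that $u:\R_+\to\cD$ is continuous with $\sup_{t\ge s}\|u(t)-S(t-s)u(s)\|\to0$ as $s\to+\infty$. Then $\frac1t\int_0^tu(s)ds$ converges weakly to a common fixed point of $S$.
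\end{enumerate}
\end{thm}

\begin{thebibliography}{99}\small
\bibitem{as} H. Attouch, B. F. Svaiter, A continuous dynamical Newton-like approach to solving monotone inclusions, SIAM J. Control Optim. 49 (2011).
\bibitem{barbu} V. Barbu, \emph{Nonlinear Differential Equations of Monotone Types in Banach Spaces}, Springer, 2010.
\bibitem{br} V. Barbu, M. R\"ockner, Variational solutions to nonlinear stochastic differential equations in Hilbert spaces, arXiv:1802.07533.
\bibitem{bvw} C. Bauzet, G. Vallet, P. Wittbold, The Cauchy problem for conservation laws with a multiplicative stochastic perturbation, J. Hyperbolic Differ. Equ. 9 (2012).
\bibitem{benilan} Ph. B\'enilan, \emph{\'Equations d'\'evolution dans un espace de Banach quelconque et applications}, Th\`ese, Orsay, 1972.
\bibitem{bc} Ph. B\'enilan, M. G. Crandall, Completely accretive operators, in: \emph{Semigroup Theory and Evolution Equations}, Dekker, 1991.
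\bibitem{bl} Y. Benyamini, J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, Vol. 1, AMS, 2000.
\bibitem{bs} R. I. Bo\c{t}, C. Schindler, On a stochastic differential equation with correction term governed by a monotone and Lipschitz continuous operator, arXiv:2404.17986.
\bibitem{bruck} R. E. Bruck, A simple proof of the mean ergodic theorem for nonlinear contractions in Banach spaces, Israel J. Math. 32 (1979).
\bibitem{cepa} E. C\'epa, Probl\`eme de Skorohod multivoque, Ann. Probab. 26 (1998).
\bibitem{cl} M. G. Crandall, T. M. Liggett, Generation of semi-groups of nonlinear transformations on general Banach spaces, Amer. J. Math. 93 (1971).
\bibitem{dz} G. Da Prato, J. Zabczyk, \emph{Stochastic Equations in Infinite Dimensions}, Cambridge University Press, 1992.
\bibitem{fhl} W. Fan, W. Hong, W. Liu, Generalized Yosida approximation and multi-valued stochastic evolution inclusions, arXiv:2502.11640.
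\bibitem{fn} J. Feng, D. Nualart, Stochastic scalar conservation laws, J. Funct. Anal. 255 (2008).
\bibitem{gps} J. G. Garrido, P. P\'erez-Aros, M. Staudigl, Stochastic differential inclusions driven by maximal monotone operators with empty interiors, arXiv:2602.23145.
\bibitem{gt} B. Gess, J. M. T\"olle, Multi-valued, singular stochastic evolution inclusions, J. Math. Pures Appl. 101 (2014); arXiv:1112.5672.
\bibitem{ks} K. H. Karlsen, E. B. Storr{\o}sten, On stochastic conservation laws and Malliavin calculus, J. Funct. Anal. 272 (2017).
\bibitem{kato} T. Kato, Nonlinear semigroups and evolution equations, J. Math. Soc. Japan 19 (1967).
\bibitem{kr} N. V. Krylov, B. L. Rozovskii, Stochastic evolution equations, J. Soviet Math. 16 (1981).
\bibitem{kuz} N. N. Kuznetsov, Accuracy of some approximate methods for computing the weak solutions of a first-order quasi-linear equation, USSR Comput. Math. Math. Phys. 16 (1976).
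\bibitem{marinelli} C. Marinelli, On well-posedness of semilinear stochastic evolution equations on $L_p$ spaces, SIAM J. Math. Anal. 50 (2018).
\bibitem{mss} C. Marinelli, L. Scarpa, U. Stefanelli, An alternative proof of well-posedness of stochastic evolution equations in the variational setting, arXiv:2009.09700.
\bibitem{mfa} R. Maulen-Soto, J. Fadili, H. Attouch, Tikhonov regularization for stochastic convex optimization in Hilbert spaces, arXiv:2403.06708.
\bibitem{mk} I. Miyadera, K. Kobayasi, On the asymptotic behaviour of almost-orbits of nonlinear contraction semigroups in Banach spaces, Nonlinear Anal. 6 (1982).
\bibitem{nv} J. van Neerven, M. Veraar, Maximal inequalities for stochastic convolutions and pathwise uniform convergence of time discretisation schemes, Stoch. Partial Differ. Equ. Anal. Comput. 10 (2022).
\bibitem{nvw} J. van Neerven, M. Veraar, L. Weis, Stochastic integration in Banach spaces -- a survey, in: \emph{Stochastic Analysis: A Series of Lectures}, Birkh\"auser, 2015.
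\bibitem{nw} J. van Neerven, L. Weis, Stochastic integration of functions with values in a Banach space, Studia Math. 166 (2005).
\bibitem{protter} P. Protter, \emph{Stochastic Integration and Differential Equations}, 2nd ed., Springer, 2005.
\bibitem{rascanu} A. R\u{a}\c{s}canu, Deterministic and stochastic differential equations in Hilbert spaces involving multivalued maximal monotone operators, Panamer. Math. J. 6 (1996); arXiv:1402.0748.
\bibitem{xu} H.-K. Xu, Inequalities in Banach spaces with applications, Nonlinear Anal. 16 (1991).
\end{thebibliography}

\end{document}
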